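\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}
\begin{center}
{\Large\bf The Asymptotic Trade-off between Capacity and Convergence Speed\\[2mm]
of the Arimoto-Blahut Algorithm under Deletion of Input Symbols}\\[5mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how fast the Arimoto-Blahut algorithm can be made by deleting input symbols, if a given fraction of the capacity must be kept. The speed is measured by the gap $1-\theta_{\rm max}$, where $\theta_{\rm max}$ is the largest eigenvalue of the Jacobian matrix at the fixed point. Fix $0<\delta<1$. We prove that every channel with at most $m$ inputs and capacity $C>0$ has a set of inputs with capacity at least $R=(1-\delta)C$ and gap at least $(1-o(1))(C-R)/(\log m-R)$ as $m\to\infty$, uniformly in $C$ and in the output alphabet. Erasure channels with two levels show that this is best possible up to the factor $1-o(1)$. The result is an existence theorem, and it can be read as a restricted invertibility principle for channel matrices.
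\end{abstract}

\section{Introduction}
The Arimoto-Blahut algorithm \cite{ari}, \cite{bla} computes the capacity $C$ of a discrete memoryless channel by iterating a function $F$ on the input distributions. Near the limit $\bm\lambda^\ast$, its speed is governed by the largest eigenvalue $\theta_{\rm max}$ of the Jacobian matrix of $F$. We call $1-\theta_{\rm max}$ the {\it gap}.

For channel matrices with linearly independent rows, Nakagawa, Takei, Hara and Watabe \cite{nak} showed that the gap vanishes exactly when there is a type-II index, that is, an unused input that meets the Kuhn-Tucker condition with equality. They pointed out that deleting such inputs preserves the capacity and restores exponential convergence. However, the gap obtained in this way may be arbitrarily small, and there may be no type-II index to delete.

In this paper, we ask the quantitative question. {\it If any inputs may be deleted, provided that the capacity stays at least $R$, how large a gap can be guaranteed?} For channels with at most $m$ inputs and capacity $C>0$, and for a fixed ratio $R/C\in(0,1)$, the answer is
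\begin{align}
(1+o(1))\,\frac{C-R}{\log m-R},\qquad m\to\infty,\label{eq:answer}
\end{align}
uniformly in $C$ (Theorem \ref{th:sharp}). Nothing is assumed about the rank, the entries, or the size of the finite output alphabet.

For example, if $m$ is large, giving up one percent of the capacity always yields a gap of order at least $C/\log m$. No channel with $m$ independent rows, all of them in use, has a gap of larger order (Theorem \ref{th:limit}). If $C$ is proportional to $\log m$, the guaranteed gap does not decrease with $m$ at all. In the lower bound, $\log m$ can be replaced by the entropy of $\bm\lambda^\ast$ when this entropy is large (Theorem \ref{th:lower}).

The main difficulty is that every deletion moves the fixed point. It may bring another input close to type-II, whose deletion moves the fixed point again. We will first choose inputs which can be recognized from the output with little interference, and then prove that the whole chain of further deletions costs little capacity.

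\section{Related works}
The Jacobian matrix at an interior fixed point was studied in \cite{mat}, \cite{yu}, where the algorithm is accelerated by changing the recurrence formula. Fixed points on the boundary are treated in \cite{nak}, \cite{nak2}, and a similar slowing down for rate-distortion problems in \cite{agm}. Sayir \cite{say} proposed a faster method for channels on which few inputs are used. The selection of inputs is studied in \cite{mez}, \cite{egg}; in particular, Egger et al.\ \cite{egg} bound the loss of capacity by the distance of the deleted rows from the convex hull of the others. We know of no earlier lower bound, in terms of $C$, $R$ and $m$, for the gap that a selection of inputs can attain.

For the sets that we construct, the gap is the smallest principal inertia component \cite{cal} of the optimal joint distribution, which is a squared singular value of a normalized channel matrix. The closest results in linear algebra are therefore the restricted invertibility theorem of Bourgain and Tzafriri \cite{bou} and its refinements \cite{nao}. They select many well-conditioned rows under a fixed normalization. Here the quantity to be kept is the capacity, and the normalization depends on the selected rows. We do not use those theorems.

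Several tools in our proof are classical. They are the use of an entropy penalty to remove parameters \cite{bra}, random coding with threshold decoding \cite{sha} and expurgation, the approximation of an output distribution by a random code \cite{han}, the argument of von Bahr and Esseen \cite{bah}, and the dyadic decomposition of Rademacher and Menshov \cite{kas}.

\section{Channel matrix and channel capacity}
Let $\Phi$ be an $m\times n$ channel matrix with rows $P^1,\ldots,P^m$. Distributions are row vectors and logarithms are natural. For an input distribution $\bm\lambda$, we write $h(\bm\lambda)$ for its entropy and $I(\bm\lambda)=\sum_i\lambda_iD(P^i\|\bm\lambda\Phi)$ for the mutual information, where $D$ is the Kullback-Leibler divergence. The capacity is $C=\max I(\bm\lambda)$. We have $I(\bm\lambda)\leq h(\bm\lambda)$ and, for every output distribution $Q$,
\begin{align}
\sum_i\lambda_iD(P^i\|Q)=I(\bm\lambda)+D(\bm\lambda\Phi\|Q).\label{eq:identity}
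\end{align}
For a vector $V$, a function $g$ and a set $A$, we put $V(g)\equiv\sum_jV_jg(j)$ and $V(A)\equiv\sum_{j\in A}V_j$. The $i$th unit vector is $\bm e_i$. With $\varphi(z)\equiv z\log z-z+1$, we have $D(P\|Q)=\sum_jQ_j\varphi(P_j/Q_j)$ when all $Q_j>0$.

\medskip
\noindent{\bf Theorem} (Kuhn-Tucker condition \cite[Section 4.5]{gal}) If $\bm\lambda^\ast$ achieves the capacity, then $D(P^i\|\bm\lambda^\ast\Phi)\leq C$ for all $i$, with equality if $\lambda^\ast_i>0$. The output distribution $\bm\lambda^\ast\Phi$ is the same for all such $\bm\lambda^\ast$.
\medskip

For a nonempty set $S$ of indices, let $\Phi_S$ be the matrix of the rows $P^i$, $i\in S$, and let $C(S)$ be its capacity. The letter $C$ alone always means the capacity of $\Phi$. We need two facts about deletion. The first bounds the cost of deleting a set of small probability. Put $\omega(a)\equiv a\log(e/a)$ and $\omega(0)=0$. This function is increasing on $[0,1]$.

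\begin{lemma}\label{lem:delete}
Let $\bm\nu$ be an input distribution supported on $S\cup U$, where $S$ and $U$ are disjoint and $\bm\nu(U)<1$. Then $C(S)\geq I(\bm\nu)-9C\,\omega(\bm\nu(U))$.
\end{lemma}
\pf See Appendix \ref{app:delete}.\qed

The second bounds the optimal output distributions along a whole chain of deletions.

\begin{lemma}\label{lem:chain}
Let $S^{(0)}\supset S^{(1)}\supset\cdots$ be a chain of at most $2^r$ nonempty sets, where $r$ is a positive integer. Let $Q^{(k)}$ be the capacity-achieving output distribution of $\Phi_{S^{(k)}}$. Then there is a vector $V\geq0$ with $\sum_jV_j\leq2r^2C$ such that $Q^{(k)}\leq2Q^{(0)}+V$ componentwise for every $k$.
\end{lemma}
\pf See Appendix \ref{app:chain}.\qed

\section{Arimoto-Blahut algorithm}
\subsection{Definition of the algorithm}
Starting from a distribution with positive components, the algorithm computes $\bm\lambda^{N+1}=F(\bm\lambda^N)$, where
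\begin{align}
F_i(\bm\lambda)=\frac{\lambda_i\exp D(P^i\|\bm\lambda\Phi)}{\sum_k\lambda_k\exp D(P^k\|\bm\lambda\Phi)}.\label{eq:AB}
\end{align}
If the rows are linearly independent, $\bm\lambda^\ast$ is unique. As in \cite{nak}, an index $i$ is then of type-I if $\lambda^\ast_i>0$, of type-II if $\lambda^\ast_i=0$ and $D(P^i\|\bm\lambda^\ast\Phi)=C$, and of type-III otherwise.

\subsection{Acute sets and the gap}
Borrowing the analogy with triangles from \cite{nak}, we call a set $S$ {\it acute} if the rows of $\Phi_S$ are linearly independent and all indices of $\Phi_S$ are of type-I. In sums over outputs, we omit the outputs of probability zero.

\medskip
\noindent{\bf Theorem A} (\cite[Theorems 1, 2 and 5]{nak}) Let $S$ be acute, let $\bm\lambda$ achieve $C(S)$, and put
\begin{align*}
\Gamma=\Bigg(\sum_j\frac{P^i_jP^k_j}{(\bm\lambda\Phi)_j}\Bigg)_{i,k\in S},\qquad\Lambda={\rm diag}(\lambda_i,\,i\in S).
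\end{align*}
The Jacobian matrix at $\bm\lambda$ of the algorithm for $\Phi_S$ is ${\rm Id}-\Gamma\Lambda$, and its eigenvalues lie in $[0,1)$. If $\theta_{\rm max}$ is the largest of them and $\theta_{\rm max}<\theta<1$, then the iterates starting near $\bm\lambda$ satisfy $\|\bm\lambda^N-\bm\lambda\|\leq{\rm const}\cdot\theta^N$.
\medskip

We define the gap of an acute set by $\gamma(S)\equiv1-\theta_{\rm max}\in(0,1]$. Among sets with independent rows, it suffices to consider acute ones. Indeed, by the block triangular form of the Jacobian matrix \cite{nak}, deleting the indices of types II and III keeps the capacity and only removes eigenvalues.

For a distribution $\bm\lambda$ with support $S$ and a vector $\bm u\in\mathbb R^S$, extended by zero, put
\begin{align}
E_{\bm\lambda}(\bm u)\equiv\sum_j\frac{(\bm u\Phi)_j^2}{(\bm\lambda\Phi)_j},\qquad\|\bm u\|_{\bm\lambda}^2\equiv\sum_{i\in S}\frac{u_i^2}{\lambda_i}.
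\end{align}

\begin{lemma}\label{lem:rayleigh}
Suppose that $\bm\lambda$ has support $S$ and achieves $C(S)$. Then $S$ is acute if and only if $\min_{\bm u\neq0}E_{\bm\lambda}(\bm u)/\|\bm u\|^2_{\bm\lambda}$ is positive, and in that case the minimum equals $\gamma(S)$.
\end{lemma}
\pf The minimum is positive exactly when the rows are independent, and then $\bm\lambda$ is the only optimal distribution. Substituting $\bm u=\bm v\sqrt\Lambda$, we see that the minimum is the least eigenvalue of $\sqrt\Lambda\,\Gamma\sqrt\Lambda$. This matrix is similar to $\Gamma\Lambda$.\qed

\subsection{Examples of deletion}
In the following examples the whole alphabet is acute, so there is no index of type-II or type-III to delete.

\begin{example}\rm
The first example of \cite{nak} has the rows $(0.8,0.1,0.1)$, $(0.1,0.8,0.1)$ and $(0.25,0.25,0.5)$. Its capacity is about $0.323$ and its gap is about $0.145$. For $S=\{1,2\}$, the capacity is about $0.310$ and $\gamma(S)=49/90\approx0.544$.
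\end{example}

\begin{example}\rm
Let $m\geq5$ be odd and $P^i=(\bm e_i+\bm e_{i+1})/2$, with indices modulo $m$. Then $\bm\lambda^\ast$ is uniform and $C=\log(m/2)$. The eigenvalues of $\Gamma\Lambda$ are $\cos^2(\pi k/m)$, so the gap is $\sin^2(\pi/(2m))$. The set $S=\{1,3,\ldots,m-2\}$ has $C(S)=\log((m-1)/2)$ and $\gamma(S)=1$. Thus a good deletion may remove about half of the optimal probability.
\end{example}

\begin{example}\label{ex:erasure}\rm (erasure channel with two levels)
Divide $kd$ inputs into $k$ groups of size $d$, and let $0<\rho\leq\sigma\leq1$. The output is the input itself with probability $\rho$, the name of its group with probability $\sigma-\rho$, and an erasure with probability $1-\sigma$. If $\bar{\bm\lambda}$ is the distribution of the group, then $I(\bm\lambda)=\rho h(\bm\lambda)+(\sigma-\rho)h(\bar{\bm\lambda})$. Hence
\begin{align}
C=\sigma\log k+\rho\log d.\label{eq:erasure}
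\end{align}
Each input has an output of its own. So the rows are independent, and by the Kuhn-Tucker condition every nonempty $S$ is acute. If $C(S)>\sigma\log k$, then $S$ contains two inputs $i,i'$ of one group. For $\bm u=\bm e_i-\bm e_{i'}$ we have $E_{\bm\lambda}(\bm u)=\rho\|\bm u\|^2_{\bm\lambda}$. Therefore
\begin{align}
C(S)>\sigma\log k\ \Longrightarrow\ \gamma(S)\leq\rho.\label{eq:obstruction}
\end{align}
In fact, each step of (\ref{eq:AB}) multiplies $\log(\lambda_i/\lambda_{i'})$ by exactly $1-\rho$. Taking $k=d=2$ and $\rho\to0$ shows that no gap can be guaranteed without a loss of capacity.
\end{example}

\section{Trade-off between the capacity and the gap}
Our main result says that, asymptotically, no channel is worse than those of Example \ref{ex:erasure}.

\begin{theorem}\label{th:lower}
There is an absolute constant $K$ with the following property. Let $\Phi$ have capacity $C>0$, achieved by $\bm\lambda^\ast$, and let $L\geq\max\{h(\bm\lambda^\ast),16\}$ and $R\geq0$. Define $\Delta$ in either of the following ways:
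\begin{itemize}
\item[\rm(a)] $\Delta=KC\,(\log\log L)/\log L$;
\item[\rm(b)] $\Delta=K\log C$, provided that $C\geq2$ and $R\geq\sqrt C$.
\end{itemize}
If $R+\Delta<C$, then there is an acute set $S$ with
\begin{align}
C(S)\geq R,\qquad\gamma(S)\geq\frac{C-R-\Delta}{L-R}.
\end{align}
\end{theorem}
\pf See Section \ref{sec:lower}.\qed

\begin{theorem}\label{th:upper}
Let $0<R<C<\log m-3$. There is a channel with at most $m$ inputs and capacity $C$ such that every nonempty $S$ is acute, and every $S$ with $C(S)\geq R$ satisfies
\begin{align}
\gamma(S)\leq\frac{C-R}{\log m-R-3}.\label{eq:upper}
\end{align}
\end{theorem}
\pf See Section \ref{sec:upper}.\qed

Define the guaranteed gap by
\begin{align*}
\gamma^\ast(m,C,R)\equiv\inf_\Phi\ \max\{\gamma(S)\,|\,S\mbox{ is acute and }C(S)\geq R\},
\end{align*}
where $\Phi$ ranges over the channels with at most $m$ inputs and capacity $C$.

\begin{theorem}\label{th:sharp}
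Fix $0<\delta<1$ and put $R=(1-\delta)C$. As $m\to\infty$, uniformly in $0<C\leq\log m$,
\begin{align}
\gamma^\ast(m,C,R)=(1+o(1))\,\frac{C-R}{\log m-R}.
\end{align}
\end{theorem}
\pf The lower bound is Theorem \ref{th:lower}(a) with $L=\log m$, because $\Delta/(C-R)\to0$ uniformly. For the upper bound, note that $\log m-R\geq\delta\log m$. If $C<\log m-3$, apply Theorem \ref{th:upper}. Otherwise $(C-R)/(\log m-R)\geq1-3/(\delta\log m)$, and we use $\gamma(S)\leq1$.\qed

If the constant is not required to be sharp, no condition on $m$ is needed.

\begin{corollary}
For each $0<\delta<1$ there is $c(\delta)>0$ such that every channel with $C>0$ has an acute set $S$ with $C(S)\geq(1-\delta)C$ and $\gamma(S)\geq c(\delta)\,C/(1+h(\bm\lambda^\ast))$.
\end{corollary}
\pf Choose $L_0\geq16$ with $K(\log\log L)/\log L\leq\delta/2$ for all $L\geq L_0$. Theorem \ref{th:lower}(a) with $L=\max\{h(\bm\lambda^\ast),L_0\}$ gives the assertion with $c(\delta)=\delta/(2L_0)$.\qed

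\section{On the upper bound}\label{sec:upper}
\noindent{\bf Proof of Theorem \ref{th:upper}:} Let $\rho_0\in(0,1)$ be the right hand side of (\ref{eq:upper}). Put $k=\lceil e^R\rceil$ and $d=\lfloor m/k\rfloor$. Then $R\leq\log k\leq R+\log2$ and $\log d\geq\log m-R-\log4$, hence $R+\rho_0\log d>C$.

Suppose first that $\rho_0\log k<R$. Choose $\sigma\in(\rho_0,R/\log k)$ so close to $R/\log k$ that $\sigma\log k+\rho_0\log d\geq C$. Then (\ref{eq:erasure}) holds for some $\rho\in(0,\rho_0]$. Since $\sigma\log k<R$, the assertion follows from (\ref{eq:obstruction}).

Otherwise $R\leq\rho_0(R+\log2)$, so $C=R+\rho_0(\log m-R-3)\leq\rho_0\log m$. In this case we apply (\ref{eq:obstruction}) to the channel with a single group of $m$ inputs and $\sigma=\rho=C/\log m$.\qed

The following bound holds for every channel. It explains why the scale $C/\log m$ appears.

\begin{theorem}\label{th:limit}
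Every acute set with $|S|\geq3$ satisfies $\gamma(S)\leq C(S)/(\log|S|-1)$.
\end{theorem}
\pf Let $\bm\lambda$ achieve $C(S)$, put $Q=\bm\lambda\Phi$, and choose $i\in S$ with $M\equiv1/\lambda_i\geq|S|$. We have $P^i_j/Q_j\leq M$, and the function
\begin{align*}
\frac{\varphi(z)}{(z-1)^2}=\int_0^1\frac{1-y}{1+y(z-1)}\,dy
\end{align*}
is decreasing. For $\bm u=\bm e_i-\bm\lambda$, this gives $E_{\bm\lambda}(\bm u)\leq D(P^i\|Q)(M-1)^2/\varphi(M)$. Since $\|\bm u\|^2_{\bm\lambda}=M-1$, Lemma \ref{lem:rayleigh} yields $\gamma(S)\leq C(S)(M-1)/\varphi(M)\leq C(S)/(\log M-1)$.\qed

\section{On the lower bound}\label{sec:lower}
Let $\Phi$, $\bm\lambda^\ast$ and $L$ be as in Theorem \ref{th:lower}, so that $C\leq L$. From now on, all constants in $O(\cdot)$ are absolute, and $T_0$ is a sufficiently large absolute constant. We will prove the following statement, which has a free parameter $T$.

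\begin{theorem}\label{th:core}
Let $T\geq T_0$ and $0<R_1<(1-2T^{-2})C$. Assume that either $R_1\geq T$, or
\begin{align}
L\geq e^{7T}\quad\mbox{and}\quad C\leq T^2.\label{eq:B}
\end{align}
Put
\begin{align}
\eta\equiv\frac{(1-2T^{-2})C-R_1}{L-R_1},\qquad\epsilon\equiv\frac C{T^2}+\min\left\{\frac{C\log T}T,\ \log(e+C)\right\}.
\end{align}
Then there is an acute set $S$ with $C(S)\geq R_1-O(\epsilon)$ and $\gamma(S)\geq(1-O(T^{-2}))\eta$.
\end{theorem}

\noindent{\bf Proof of Theorem \ref{th:lower} from Theorem \ref{th:core}:} Take $T=(\log L)/7$ in case (a) and $T=\sqrt C$ in case (b). If $T<T_0$, then $\Delta\geq C$ for large $K$, and there is nothing to prove. Otherwise $\epsilon=O(\Delta/K)$. Put $R_1=R+\Delta/2$. For large $K$ we have $R_1<C-\Delta/2\leq(1-2T^{-2})C$. In case (b), $R_1\geq T$. In case (a), $R_1\geq C/T$, so $R_1<T$ implies (\ref{eq:B}). Thus Theorem \ref{th:core} applies. For large $K$ it gives $C(S)\geq R$ and
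\begin{align*}
\gamma(S)\geq\frac{C-R_1-O(C/T^2)}{L-R}\geq\frac{C-R-\Delta}{L-R}.
\end{align*}
\qed

Note that $0<\eta<C/L\leq\min\{1,C\}$. Theorem \ref{th:core} is proved in four steps.

\begin{description}
\item[Step 1:] Find a distribution at which $I$ has curvature at least $\eta$, and attach a decoding function to each input in its support.
\item[Step 2:] Thin out the support at random, so that the inputs hardly interfere with each other's decoding functions.
\item[Step 3:] Delete, one at a time, the inputs whose optimal probability is too small, and bound the total loss of capacity.
\item[Step 4:] Use the decoding functions as an approximate inverse of the remaining matrix.
\end{description}

\subsection{Step 1}
For $0<z\leq1$, write $s=T+\log(1/z)$ and define $f(z)\equiv z/s^2$, with $f(0)=0$. Then
\begin{align}
\frac{f(z)}z\leq f'(z)=\frac1{s^2}+\frac2{s^3}\leq\frac2{T^2},\qquad f''(z)=\frac1z\left(\frac2{s^3}+\frac6{s^4}\right)\geq\frac1{zs^3}.\label{eq:f}
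\end{align}
Let $\bm\mu$ be an input distribution that maximizes the continuous function
\begin{align}
G(\bm\mu)\equiv I(\bm\mu)-\eta h(\bm\mu)+C\sum_if(\mu_i).
\end{align}
Let $S_1$ be its support and $Q=\bm\mu\Phi$. We use only the inputs in $S_1$ from now on, so we discard the outputs with $Q_j=0$. For $i\in S_1$, put
\begin{align*}
t_i\equiv\log\frac1{\mu_i},\quad s_i\equiv T+t_i,\quad w_i\equiv\eta+\frac C{s_i^3},\quad\ell_{ij}\equiv\frac{P^i_j}{Q_j},\quad D_i\equiv D(P^i\|Q).
\end{align*}
We have $\sum_i\mu_i\ell_{ij}=1$, and in particular $\ell_{ij}\leq1/\mu_i$.

\begin{lemma}\label{lem:optimal}
For $i\in S_1$, we have $R_1\leq D_i\leq\min\{t_i,Cs_i\}$. Further,
\begin{align}
E_{\bm\mu}(\bm v)\geq\sum_{i\in S_1}\frac{w_iv_i^2}{\mu_i}\quad\mbox{for all }\bm v\in\mathbb R^{S_1}\mbox{ with }\sum_iv_i=0.\label{eq:curvature}
\end{align}
\end{lemma}
\pf Along a direction $\bm v$ as in (\ref{eq:curvature}), $G$ is smooth near $\bm\mu$. The second derivatives of $I$ and $h$ are $-E_{\bm\mu}(\bm v)$ and $-\|\bm v\|^2_{\bm\mu}$, and that of $G$ is nonpositive. With (\ref{eq:f}), this gives (\ref{eq:curvature}).

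The first derivative of $G$ vanishes, so
\begin{align}
D_i-\eta t_i+Cf'(\mu_i)=c,\qquad i\in S_1,\label{eq:first}
\end{align}
for some constant $c$. Averaging with the weights $\mu_i$ and using (\ref{eq:f}), we obtain
\begin{align*}
2C\geq c\geq G(\bm\mu)\geq G(\bm\lambda^\ast)\geq C-\eta L.
\end{align*}
Thus $D_i\leq2C+\eta t_i\leq Cs_i$. The bound $D_i\leq t_i$ follows from $\ell_{ij}\leq1/\mu_i$. Substituting it into (\ref{eq:first}) gives
\begin{align*}
(1-\eta)D_i\geq(1-2T^{-2})C-\eta L=(1-\eta)R_1.
\end{align*}
\qed

The inequality (\ref{eq:curvature}) has the desired form, but $\bm\mu$ need not achieve $C(S_1)$. We therefore convert it into properties of the rows, which remain valid when the distribution changes.

Put $\tau\equiv e^{-T}$. We call $i\in S_1$ {\it heavy} if $\mu_i>\tau$ and {\it light} otherwise. There are at most $1/\tau$ heavy indices. If $i$ is heavy, then $R_1\leq t_i<T$. Hence (\ref{eq:B}) holds whenever a heavy index exists, and in that case
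\begin{align}
\eta\leq\tau^7C.\label{eq:etasmall}
\end{align}
If $i$ is light, then $T\leq t_i\leq s_i\leq2t_i$.

\begin{lemma}\label{lem:heavy}
For each heavy $i$ there is a real function $g_i$ on the outputs such that $P^i(g_i)=1$, $P^k(g_i)=0$ for all other $k\in S_1$, and $Q(g_i^2)\leq1/(\tau C)$.
\end{lemma}
\pf Write $\bm u\in\mathbb R^{S_1}$ as $\bm u=a\bm\mu+\bm v$ with $\sum_kv_k=0$. Then $E_{\bm\mu}(\bm u)=a^2+E_{\bm\mu}(\bm v)$. By (\ref{eq:curvature}), $w_i\geq C/(2T)^3$ and $C\leq T^2$, we have
\begin{align*}
u_i^2\leq2a^2+2v_i^2\leq2a^2+\frac{16T^3}CE_{\bm\mu}(\bm v)\leq\frac{E_{\bm\mu}(\bm u)}{\tau C}.
\end{align*}
So $\bm u\Phi\mapsto u_i$ is a well-defined linear functional on the span of the rows. Its squared norm for the inner product $\sum_jV_jV'_j/Q_j$ is at most $1/(\tau C)$. If the vector $V'$ in that span represents it, take $g_i(j)=V'_j/Q_j$.\qed

Put $b\equiv\sum_{i\ {\rm heavy}}g_i^2$. Then $Q(b)\leq1/(\tau^2C)$.

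\begin{lemma}\label{lem:light}
For light $i$, the set $B_i\equiv\{j\,|\,\mu_i\ell_{ij}>s_i^{-7}\}$ satisfies
\begin{align}
P^i(B_i)\geq(1-T^{-2})w_i,\qquad Q(B_i)\leq\mu_is_i^7P^i(B_i).\label{eq:Bi}
\end{align}
\end{lemma}
\pf The second inequality follows from the definition. For the first, put $M=s_i^{-7}/\mu_i$, which is at least $1$. Since $\varphi''(z)=1/z$, we have $(z-1)^2\leq2M\varphi(z)$ on $[0,M]$. For $j\in B_i$ we have $\mu_iQ_j(\ell_{ij}-1)^2\leq\mu_iQ_j\ell_{ij}^2\leq P^i_j$. Now (\ref{eq:curvature}) with $\bm v=\bm e_i-\bm\mu$ gives
\begin{align*}
(1-\mu_i)^2w_i\leq\mu_i\sum_jQ_j(\ell_{ij}-1)^2\leq2s_i^{-7}D_i+P^i(B_i).
\end{align*}
By Lemma \ref{lem:optimal}, $2s_i^{-7}D_i\leq2s_i^{-3}w_i$. Finally, $2\mu_i+2s_i^{-3}\leq T^{-2}$.\qed

\subsection{Step 2}
The sets $B_i$ may overlap, and other inputs may reach them. Both effects become small after thinning.

\begin{lemma}\label{lem:code}
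There are a nonempty set $S_2\subset S_1$ with $C(S_2)\geq R_1-O(\epsilon)$, and pairwise disjoint sets of outputs $A_k$, indexed by the set ${\cal L}$ of the light indices in $S_2$, with the following properties. For $k\in{\cal L}$,
\begin{align}
P^k(A_k)\geq(1-T^{-2})^2w_k.\label{eq:success}
\end{align}
With $g_k\equiv1_{A_k}/P^k(A_k)$ for $k\in{\cal L}$, every $i\in S_2$ satisfies
\begin{align}
\sum_{k\in{\cal L},\,k\neq i}s_k^{13}P^i(g_k)&\leq2,\label{eq:leak}\\
P^i(b)&\leq1/(\tau^3C).\label{eq:b}
\end{align}
\end{lemma}
\pf Put $q_i=s_i^{-23}$ for light $i$ and $q_i=1$ for heavy $i$. Let $\xi_i\in\{0,1\}$ be independent with means $q_i$, and put $\nu_i=\mu_i\xi_i/q_i$ and $W=\sum_i\nu_i$. We prove in Appendix \ref{app:sample} that, with probability at least $1/2$,
\begin{align}
W\geq1/2\quad\mbox{and}\quad D(W^{-1}\bm\nu\Phi\|Q)=O(\epsilon).\label{eq:sample}
\end{align}
With $k$ running over the light indices other than $i$, define
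\begin{align*}
\alpha_i=\sum_k\xi_ks_k^{13}\frac{P^i(B_k)}{P^k(B_k)}\quad(i\in S_1),\qquad\beta_i=\sum_k\xi_k\frac{P^i(B_i\cap B_k)}{P^i(B_i)}\quad(i\mbox{ light}),
\end{align*}
and put $\beta_i=0$ for heavy $i$. These variables are independent of $\xi_i$. By (\ref{eq:Bi}),
\begin{align*}
\mathbb E\sum_i\nu_i\alpha_i\leq\sum_{k\ {\rm light}}q_ks_k^{13}\frac{Q(B_k)}{P^k(B_k)}\leq\sum_{k\ {\rm light}}\mu_ks_k^{-3}\leq T^{-3}.
\end{align*}
For each output $j$, we have
\begin{align*}
\sum_{k:\,j\in B_k}q_k\leq\sum_{k\ {\rm light}}q_ks_k^7\mu_k\ell_{kj}\leq T^{-16},
\end{align*}
hence $\mathbb E\sum_i\nu_i\beta_i\leq T^{-16}$. Also, $\mathbb E\sum_i\nu_iP^i(b)=Q(b)\leq1/(\tau^2C)$.

Let $U$ be the set of $i\in S_1$ with $\alpha_i>1$, or $\beta_i>T^{-2}$, or $P^i(b)>1/(\tau^3C)$. The three estimates give $\mathbb E\,\bm\nu(U)\leq T^{-3}+T^{-14}+\tau\leq2T^{-3}$. So $\bm\nu(U)\leq8T^{-3}$ with probability at least $3/4$. Fix an outcome for which both this and (\ref{eq:sample}) hold, and put $S_2=\{i\,|\,\xi_i=1\}\setminus U$.

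By (\ref{eq:identity}), (\ref{eq:sample}) and $D_i\geq R_1$, we have $I(\bm\nu/W)\geq R_1-O(\epsilon)$. Since $\bm\nu(U)/W\leq16T^{-3}$, the set $S_2$ is nonempty, and Lemma \ref{lem:delete} gives $C(S_2)\geq R_1-O(\epsilon)$.

For $k\in{\cal L}$, let $A_k$ consist of the points of $B_k$ that lie in no other $B_i$ with $i\in{\cal L}$. Then $P^k(A_k)\geq(1-\beta_k)P^k(B_k)$. This gives (\ref{eq:success}) and $g_k\leq2\cdot1_{B_k}/P^k(B_k)$. Hence (\ref{eq:leak}) and (\ref{eq:b}) follow from $i\notin U$.\qed

\subsection{Step 3}
Let $S\subset S_2$ and let $\bm\lambda$ achieve $C(S)$. For $i\in S\cap{\cal L}$, define the interference $y_i$ and the tolerance $r_i$ by
\begin{align}
y_i\equiv\sum_{k\neq i}\lambda_kP^k(g_i)=(\bm\lambda\Phi)(g_i)-\lambda_i,\qquad r_i\equiv\min\left\{s_i^9,\ \frac{w_i}{s_i^2\eta}\right\}.
\end{align}
We call $i\in S$ {\it weak} if it is light and $r_i\lambda_i\leq y_i$, or if it is heavy and $\lambda_i\leq\tau^2$. An index with $\lambda_i=0$ is weak, and an index with $\lambda_i=1$ is not.

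Start with $S=S_2$. Choose a distribution achieving $C(S)$, delete one weak index if there is one, and repeat. The procedure ends with a nonempty set $S$ and an optimal distribution $\bm\lambda$ that has no weak index.

\begin{lemma}\label{lem:prune}
The final set satisfies $C(S)\geq C(S_2)-O(C/T^2)$.
\end{lemma}
\pf For a deleted index $i$, let $\hat\lambda_i$ be its probability at the time of its deletion. If $i$ is light, let $\hat y_i$ be its interference at that time. By Lemma \ref{lem:delete}, it suffices to show that $\sum_i\omega(\hat\lambda_i)=O(T^{-2})$. The heavy indices contribute at most $\tau^{-1}\omega(\tau^2)=O(T^{-2})$.

For an integer $s\geq T$, let $U_s$ be the set of deleted light indices with $s\leq s_i<s+1$. These sets cover all deleted light indices. Fix a nonempty $U_s$. Each $i\in U_s$ has $\mu_i\geq e^{-s}$, so $|U_s|\leq e^s\leq2^{2s}$.

We apply Lemma \ref{lem:chain} only to the times at which a member of $U_s$ is deleted. Let $Q'$ be the optimal output distribution at the first of these times. At all of them, $\bm\lambda\Phi\leq2Q'+V$, where $V\geq0$ and $\sum_jV_j=O(s^2C)$. Put
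\begin{align*}
M_k=2Q'(g_k)+V(g_k)\quad(k\in{\cal L}),\qquad M_k=1\quad(k\in S_2\setminus{\cal L}).
\end{align*}
At all these times $\lambda_k\leq M_k$ for every $k\in S_2$. Also, $\hat y_i\leq M_i$ for $i\in U_s$.

By (\ref{eq:leak}), $\sum_{k\in{\cal L}}P^i(g_k)\leq3$ for every $i\in S_2$, so $\sum_{k\in{\cal L}}Q'(g_k)\leq3$. The functions $g_k$, $k\in{\cal L}$, have disjoint supports and satisfy $g_k\leq2/w_k$. Using $w_i\geq C/(s+1)^3$ on $U_s$, we obtain
\begin{align}
\sum_{i\in U_s}\hat y_i\leq\sum_{i\in U_s}M_i=O(s^5).\label{eq:y1}
\end{align}
Using $w_k\geq\eta$ on ${\cal L}$ and $\eta\leq C$, we obtain $\sum_{k\in{\cal L}}M_k=O(s^2C/\eta)$. The heavy indices, if there are any, add at most $1/\tau\leq C/\eta$, by (\ref{eq:etasmall}). So (\ref{eq:leak}) gives a second bound,
\begin{align}
\sum_{i\in U_s}\hat y_i\leq\sum_{k\in S_2}M_k\sum_{i\in U_s,\,i\neq k}P^k(g_i)=O(s^{-11}C/\eta).\label{eq:y2}
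\end{align}
For $i\in U_s$, the deletion rule implies
\begin{align*}
\hat\lambda_i\leq\frac{\hat y_i}{r_i}\leq s^{-9}\,\hat y_i+\frac{(s+1)^5\eta}C\,\hat y_i.
\end{align*}
We sum the first term by (\ref{eq:y1}) and the second by (\ref{eq:y2}). The factors $\eta$ and $C$ cancel, and $\sum_{i\in U_s}\hat\lambda_i=O(s^{-4})$.

Considering $a\geq e^{-2s}$ and $a<e^{-2s}$ separately, we see that $\omega(a)\leq(1+2s)(a+e^{-2s})$ on $[0,1]$. Hence $\sum_{i\in U_s}\omega(\hat\lambda_i)=O(s^{-3})$. Summing over $s\geq T$ proves the lemma.\qed

\subsection{Step 4}
Let $S$ and $\bm\lambda$ be the result of Step 3, and put $\tilde Q=\bm\lambda\Phi$. No index is weak, so $\bm\lambda$ has support $S$.

\begin{lemma}\label{lem:gap}
For every $\bm u\in\mathbb R^S$, we have $E_{\bm\lambda}(\bm u)\geq(1-O(T^{-2}))\,\eta\,\|\bm u\|^2_{\bm\lambda}$.
\end{lemma}
\pf Write $E=E_{\bm\lambda}(\bm u)$. For every function $g$, the Cauchy-Schwarz inequality gives
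\begin{align}
\big((\bm u\Phi)(g)\big)^2\leq\tilde Q(g^2)\sum_{j:\,g(j)\neq0}\frac{(\bm u\Phi)_j^2}{\tilde Q_j}.\label{eq:CS}
\end{align}
For heavy $i\in S$, we have $u_i=(\bm u\Phi)(g_i)$ and $\lambda_i>\tau^2$. If such indices exist, (\ref{eq:CS}), (\ref{eq:b}) and (\ref{eq:etasmall}) give
\begin{align}
\sum_{i\in S\setminus{\cal L}}\frac{u_i^2}{\lambda_i}\leq\frac{\tilde Q(b)E}{\tau^2}\leq\frac E{\tau^5C}\leq\tau^2\frac E\eta.\label{eq:part1}
\end{align}

For light $i\in S$, write
\begin{align*}
u_i=(\bm u\Phi)(g_i)-z_i,\qquad z_i\equiv\sum_{k\in S,\,k\neq i}u_kP^k(g_i).
\end{align*}
We have $y_i<r_i\lambda_i$ and $1+r_i\leq(1+T^{-2})w_i/\eta$. With (\ref{eq:success}), this gives
\begin{align*}
\tilde Q(g_i^2)=\frac{\lambda_i+y_i}{P^i(A_i)}\leq(1+O(T^{-2}))\frac{\lambda_i}\eta.
\end{align*}
The sets $A_i$ are disjoint, so (\ref{eq:CS}) yields
\begin{align}
\sum_{i\in S\cap{\cal L}}\frac{\big((\bm u\Phi)(g_i)\big)^2}{\lambda_i}\leq(1+O(T^{-2}))\frac E\eta.\label{eq:part2}
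\end{align}
Again by the Cauchy-Schwarz inequality, $z_i^2\leq y_i\sum_{k\in S,\,k\neq i}(u_k^2/\lambda_k)P^k(g_i)$. Since $y_i/\lambda_i\leq s_i^9\leq T^{-4}s_i^{13}$, it follows from (\ref{eq:leak}) that
\begin{align}
\sum_{i\in S\cap{\cal L}}\frac{z_i^2}{\lambda_i}\leq2T^{-4}\|\bm u\|^2_{\bm\lambda}.\label{eq:part3}
\end{align}
By (\ref{eq:part1})--(\ref{eq:part3}) and the triangle inequality,
\begin{align*}
\|\bm u\|_{\bm\lambda}\leq(1+O(T^{-2}))\sqrt{E/\eta}+\sqrt2\,T^{-2}\|\bm u\|_{\bm\lambda},
\end{align*}
which proves the lemma.\qed

By Lemmas \ref{lem:rayleigh} and \ref{lem:gap}, $S$ is acute and $\gamma(S)\geq(1-O(T^{-2}))\eta$. By Lemmas \ref{lem:code} and \ref{lem:prune}, $C(S)\geq R_1-O(\epsilon)$. This completes the proof of Theorem \ref{th:core}, and hence of Theorem \ref{th:lower}.

\section{Conclusion}
We determined the gap that can be guaranteed by deleting inputs when a fixed fraction $R/C\in(0,1)$ of the capacity is kept. As $m\to\infty$, it is asymptotic to $(C-R)/(\log m-R)$, and the erasure channels with two levels are asymptotically the worst.

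The result has two limitations. First, the proof maximizes a function that need not be concave and uses exact optimal distributions, so it does not give a faster method for computing $C$. Its constants are also very large, and we have not tried to reduce them. Second, Theorem \ref{th:lower} says nothing when $C-R\leq\Delta$. In particular, we do not know whether (\ref{eq:answer}) holds uniformly in $C$ when the difference $C-R$, instead of the ratio, is fixed.

\appendix
\section{Proof of Lemma \ref{lem:delete}}\label{app:delete}
Let $a=\bm\nu(U)$. We may assume $a>0$. Let $\bm\nu'$ and $\bm\nu''$ be $\bm\nu$ conditioned on $S$ and on $U$, with output distributions $Q'$ and $Q''$. Let $B(y)$ be the mutual information of the channel with the two rows $Q',Q''$ at the input distribution $(1-y,y)$. By (\ref{eq:identity}),
\begin{align*}
I((1-y)\bm\nu'+y\bm\nu'')=(1-y)I(\bm\nu')+yI(\bm\nu'')+B(y).
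\end{align*}
Hence $B(1/2)\leq C$ and $I(\bm\nu)\leq C(S)+aC+B(a)$.

Put $d=\sum_j(Q'_j-Q''_j)^2/(Q'_j+Q''_j)$. For $0<y<1$,
\begin{align*}
d\leq-B''(y)=\sum_j\frac{(Q'_j-Q''_j)^2}{(1-y)Q'_j+yQ''_j}\leq\frac d{y(1-y)}.
\end{align*}
The function $B$ is continuous and $B(0)=B(1)=0$. So the left inequality gives $d\leq8B(1/2)\leq8C$. The binary entropy function has second derivative $-1/(y(1-y))$, so the right inequality gives $B(a)\leq d\,h(a,1-a)\leq8C\omega(a)$. Since $a\leq\omega(a)$, the lemma follows.\qed

\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}
By repeating the last set, we may assume that the chain has $2^r$ members. Let $k<l$. The Kuhn-Tucker condition gives $D(P^i\|Q^{(k)})\leq C(S^{(k)})$ for $i\in S^{(l)}$. Average this with an optimal distribution of $S^{(l)}$ and use (\ref{eq:identity}). Since the divergence dominates the squared Hellinger distance, we obtain
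\begin{align}
\sum_j\Big(\sqrt{Q^{(l)}_j}-\sqrt{Q^{(k)}_j}\Big)^2\leq D(Q^{(l)}\|Q^{(k)})\leq C(S^{(k)})-C(S^{(l)}).\label{eq:hellinger}
\end{align}
Let ${\cal D}$ be the set of pairs $(k,l)=(a2^p,(a+1)2^p)$ with integers $a\geq0$, $0\leq p<r$ and $l<2^r$. Put
\begin{align*}
V_j=2r\sum_{(k,l)\in{\cal D}}\Big(\sqrt{Q^{(l)}_j}-\sqrt{Q^{(k)}_j}\Big)^2.
\end{align*}
For fixed $p$, the right hand sides of (\ref{eq:hellinger}) add up to at most $C$. Thus $\sum_jV_j\leq2r^2C$.

The binary expansion of $k$ divides $[0,k]$ into at most $r$ intervals whose pairs of end points belong to ${\cal D}$. By the Cauchy-Schwarz inequality, $\big(\sqrt{Q^{(k)}_j}-\sqrt{Q^{(0)}_j}\big)^2\leq V_j/2$. Hence $Q^{(k)}_j\leq2Q^{(0)}_j+V_j$.\qed

\section{Proof of (\ref{eq:sample})}\label{app:sample}
Let $\psi(z)\equiv\int_0^{|z|}\log(1+y)\,dy$. This function is even and convex, with $\psi''(z)=1/(1+|z|)$. By the concavity of $\log(1+y)$,
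\begin{align}
\tfrac12|z|\log(1+|z|)\leq\psi(z)\leq|z|\log(1+|z|),\qquad\psi(2z)\leq4\psi(z).\label{eq:psi1}
\end{align}
For $z\geq0$ we have $\psi(z)=\varphi(1+z)$. For $-1\leq z\leq0$ we have $z^2/4\leq\psi(z)\leq z^2/2\leq\varphi(1+z)\leq z^2$. Therefore
\begin{align}
\psi(z)\leq\varphi(1+z)\leq4\psi(z),\qquad z\geq-1.\label{eq:psi2}
\end{align}
The integral of $\psi''$ over any interval of length $y$ is at most $2\log(1+y)$. Hence $\psi(a+z)\leq\psi(a)+\psi'(a)z+2\psi(z)$. By induction, independent bounded random variables $X_i$ with mean zero satisfy the inequality of von Bahr-Esseen type
\begin{align}
\mathbb E\,\psi\Big(\sum_iX_i\Big)\leq2\sum_i\mathbb E\,\psi(X_i).\label{eq:psi3}
\end{align}

For light $i$, put $\kappa_i=\log(1+1/q_i)/t_i$. Since $s_i\leq2t_i$, we have $\kappa_i=O((\log t_i)/t_i)$, and in particular $\kappa_i\leq1$. We claim that
\begin{align*}
1+\mu_iz/q_i\leq(1+z)^{\kappa_i},\qquad0\leq z\leq1/\mu_i.
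\end{align*}
Indeed, this holds at both end points, and the right hand side is concave. Take $z=|\ell_{ij}-1|\leq1/\mu_i$. By the convexity of $\psi$, the claim, (\ref{eq:psi1}) and (\ref{eq:psi2}),
\begin{align}
\mathbb E\,\psi((\nu_i-\mu_i)z)&\leq q_i\psi(\mu_iz/q_i)+\psi(\mu_iz)\leq2q_i\psi(\mu_iz/q_i)\nonumber\\
&\leq2\kappa_i\mu_iz\log(1+z)\leq4\kappa_i\mu_i\varphi(\ell_{ij}).\label{eq:oneterm}
\end{align}
Since $\sum_i\mu_i(\ell_{ij}-1)=0$ and $\nu_i=\mu_i$ for heavy $i$, we have
\begin{align*}
Z_j\equiv\sum_i\nu_i(\ell_{ij}-1)=\sum_{i\ {\rm light}}(\nu_i-\mu_i)(\ell_{ij}-1).
\end{align*}
So (\ref{eq:psi3}) and (\ref{eq:oneterm}) give
\begin{align}
\mathbb E\sum_jQ_j\psi(Z_j)\leq8\sum_{i\ {\rm light}}\kappa_i\mu_iD_i.\label{eq:mean}
\end{align}

The function $(\log t)/t$ decreases for $t\geq e$, and $\sum_i\mu_iD_i\leq C$. From $t_i\geq T$, the right hand side of (\ref{eq:mean}) is $O(C(\log T)/T)$. From $t_i\geq\max\{e,D_i\}$, we have $\kappa_iD_i=O(\log(e+D_i))$, so by Jensen's inequality it is also $O(\log(e+C))$. By Markov's inequality, $\sum_jQ_j\psi(Z_j)=O(\epsilon)$ with probability at least $3/4$.

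Further, $\mathbb EW=1$ and ${\rm Var}\,W\leq\sum_{i\ {\rm light}}\mu_i\,e^{-t_i}(2t_i)^{23}\leq1/16$. By Chebyshev's inequality, $W\geq1/2$ with probability at least $3/4$. Both events occur with probability at least $1/2$, and then (\ref{eq:psi1}) and (\ref{eq:psi2}) give
\begin{align*}
D(W^{-1}\bm\nu\Phi\|Q)=\sum_jQ_j\varphi(1+Z_j/W)\leq16\sum_jQ_j\psi(Z_j)=O(\epsilon).
\end{align*}
\qed

\end{document}
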